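# Short Tabu Lists: Solver-Call Bounds for Identifying Pareto Slices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tabu methods for multiobjective mixed-integer programs call a single-objective solver repeatedly while forbidding some integer assignments. The Pareto Leap algorithm of de Castro and Wiecek treats two objectives, and its basic subproblem forbids only one assignment. We determine the cost of such short tabu lists when the solver is a black box.

Consider $p$ objectives, at most $k$ tabu constraints per call, a tolerance $\tau\to0$, and semialgebraic slices in general position. We show that general position holds for almost all linear costs on the integer variables. With scalarizations whose sublevel sets are boxes, as in Pareto Leap, $O(\tau^{-(p-1-k)})$ calls suffice for $k<p-1$ and $O(\log(1/\tau))$ for $k=p-1$. For convex slices and quasiconvex scalarizations, $O(\tau^{-(p-1-k)/2})$ calls suffice for $k\le p-1$. The constants depend on the instance. We prove that none of these rates can be improved, even by a randomized algorithm on an instance with $p$ slices. Finite exact identification needs $p$ tabu constraints, and $p$ suffice. If binary variables instead carry one random charge shared by all objectives, this threshold is $2^{p-1}$.

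**Keywords:** multiobjective optimization, mixed-integer programming, tabu constraints, oracle complexity
**MSC Codes:** 68Q25, 90C11, 90C29, 90C60

## 1 Introduction

A planner who weighs cost against emissions and service quality often wants to know which discrete configurations deserve consideration at all. In a multiobjective mixed-integer program (MOMIP), each configuration determines a set of outcomes called a slice. The task is to identify the slices that contribute to the Pareto set.

Several exact methods use tabu constraints $\|z-\bar z\|_1\ge1$ to keep a solver away from known slices. For linear problems, see [1, 14] for two objectives and [11, 12] for more. The Pareto Leap algorithm of de Castro and Wiecek [5] extends this approach to nonlinear biobjective problems. Its leap problem has one tabu constraint, and others are added only temporarily. Where two slices cross, it approaches the intersection by an infinite sequence of leaps, which is cut off at a tolerance. The authors present the short tabu list as an advantage and ask how the method extends to more objectives.

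Existing bounds on solver calls use other parameters. The boxed line method is analyzed in terms of the number of segments of a linear front [10], and patch approximation in terms of approximation quality [7]. For approximating a whole front, the exponent $p-1$ comes from grids [9] and the exponent $(p-1)/2$ from approximating convex bodies [8]. Our lower bounds hide a point from the algorithm, a standard device in Pareto set approximation [6] and certified Lipschitz optimization [2]. We know of no earlier bound that treats the length of the tabu list as a resource.

This work makes three contributions.

1. We prove lower bounds for every black-box algorithm with at most $k$ tabu constraints per call. They hold on any instance where more than $k$ smooth slices meet on the Pareto set with positive trade-offs, even if all continuous computation is free.

2. We give matching algorithms for semialgebraic instances in general position, and show that generic linear costs on the integer variables produce general position. Table 1 summarizes the rates.

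3. We determine the rates for box scalarizations when binary variables carry a random charge shared by all objectives. Here the slices may be arbitrary compact sets, and the expected number of calls is polynomial in the number of binary variables for fixed $p$.

| Sublevel sets of the scalarizations | $k<p-1$ | $k=p-1$ | $k\ge p$ |
|---|---|---|---|
| Boxes | $\tau^{-(p-1-k)}$ | $\log(1/\tau)$ | $1$, and exact |
| Convex sets (for convex slices) | $\tau^{-(p-1-k)/2}$ | $1$ | $1$, and exact |

Table 1: Optimal worst-case order of the number of calls as $\tau\to0$, for semialgebraic instances in general position. Constants depend on the instance.

Thus the logarithmic cost of a crossing in Pareto Leap is unavoidable with one tabu constraint and box scalarizations. With three objectives, such a method can need order $1/\tau$ calls. Allowing all quasiconvex scalarizations reduces this only to $1/\sqrt\tau$.

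Section 2 defines the model. Section 3 proves the lower bounds and the results on general position. Section 4 gives the algorithms and an example attaining the bounds. Section 5 treats shared charges, and Section 6 concludes.

## 2 Preliminaries

For $p\ge2$, we consider

$$\min\ f(x,z)\in\mathbb R^p\quad\text{s.t.}\quad (x,z)\in X\subseteq\mathbb R^{n_C}\times\mathbb Z^{n_I}.\tag{MOMIP}$$

The set $Z$ of feasible integer assignments is finite and nonempty. Each **slice** $Y(z)=\{f(x,z)\mid(x,z)\in X\}$ is compact. After translation and scaling, the outcome set $Y=\bigcup_zY(z)$ lies in $(0,1)^p$.

An outcome is a **weak Pareto point** if no outcome is strictly smaller in every component. These points form the set $\mathcal P_w$, and a **weak Pareto slice** is a slice that meets $\mathcal P_w$. We write $\leqq$ for the componentwise order, $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm.

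**Definition 2.1.** Let $\sigma(y,r)=\max_i(y_i-r_i)$ and
$$\phi_z(r)=\min_{y\in Y(z)}\sigma(y,r).$$
We say that $z$ is **best at** $r$ if it minimizes $\phi_z(r)$ over $Z$.

The number $\phi_z(r)$ is the optimal value of the achievement test in [5] for this choice of $\sigma$.

**Lemma 2.2.**

i. The function $\phi_z$ is $1$-Lipschitz in the maximum norm, and $\phi_z(r-t\mathbf1)=\phi_z(r)+t$.

ii. We have $\phi_z(r)\le0$ if and only if $y\leqq r$ for some $y\in Y(z)$. An outcome $y$ lies in $\mathcal P_w$ if and only if $\phi_z(y)\ge0$ for all $z$.

iii. The slice $Y(z)$ is weak Pareto if and only if $z$ is best at some point.

*Proof.* Parts i and ii follow from the definition. If $y\in Y(z)\cap\mathcal P_w$, then $\phi_z(y)\le0\le\phi_{z'}(y)$ for all $z'$, so $z$ is best at $y$. Conversely, if $z$ is best at $r$, then $Y(z)$ contains a minimizer of $\sigma(\cdot,r)$ over $Y$. Such a minimizer is a weak Pareto point. □

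**Definition 2.3.** For $\tau>0$, a **$\tau$-identification** is a set $S\subseteq Z$ of assignments with weak Pareto slices such that $\min_{z\in S}\phi_z(y)\le\tau$ for every $y\in Y$. The **exact identification** is the set of all assignments with weak Pareto slices.

**Definition 2.4.** A **call** specifies a lower semicontinuous function $s:\mathbb R^p\to\mathbb R\cup\{\infty\}$ and a tabu list $T$. The solver returns the optimal value $v$ and some optimal solution of

$$\min\ s(f(x,z))\quad\text{s.t.}\quad(x,z)\in X,\ z\notin T,\tag{TABU$(s,T)$}$$

or reports only that $v=\infty$. It is a **box call** if all sets $\{s<t\}$, $t\le\infty$, are products of intervals. It is a **convex call** if all these sets are convex.

Box calls include the leap problem of [5], $\varepsilon$-constraint problems, and weighted Chebyshev problems. Convex calls also include weighted sums and augmented scalarizations, with any convex constraints on the outcome.

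**Definition 2.5.** A **$k$-tabu algorithm** accesses the instance through calls with $|T|\le k$. When a call returns an assignment, its entire slice problem is disclosed. Computation between calls is free and may be randomized.

The algorithm is **valid** if it returns a wrong answer with probability at most $1/3$, on every instance and however the solver breaks ties. A run that never returns counts as infinitely many calls.

We call an instance **semialgebraic** if all its slices are semialgebraic, as happens for polynomial objectives and constraints. We call it **convex** if every $Y(z)+\mathbb R^p_{\geqq}$ is convex. The functions $\phi_z$ are then semialgebraic or convex, respectively.

Let $\partial$ denote the Clarke subdifferential [4]. By Lemma 2.2, every $w\in\partial\phi_z(y)$ satisfies $\|w\|\le1$ and $w^\top\mathbf1=-1$.

**Definition 2.6.** An instance is in **general position** if, at every $y\in\mathbb R^p$, any choice of one vector $w_z\in\partial\phi_z(y)$ for each $z$ with $\phi_z(y)=0$ is linearly independent.

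For smooth fronts, this means that they cross transversally. We use the basic theory of semialgebraic sets [15] and the following two results.

**Theorem 2.7** ([3, Proposition 4 and Lemma 8]). The zero set of a Lipschitz semialgebraic function $\phi$ has a finite partition into semialgebraic $C^1$ manifolds such that, at each zero $y$, every element of $\partial\phi(y)$ is normal to the manifold containing $y$.

**Theorem 2.8** ([16, Chapter 5]). Consider a semialgebraic family of subsets of a fixed ball. Every member of dimension at most $d$ can be covered by $O(\rho^{-d})$ balls of radius $\rho\le1$ centered in that member. The constant depends only on the family.

## 3 Theoretical Results

Where more than $k$ slices meet, each call leaves at least one of them available to the solver. That slice limits the region which the call can certify to be empty.

**Definition 3.1.** A **junction** consists of a set $A\subseteq Z$ and a nonempty $C^1$ manifold $M\subseteq\mathcal P_w$ with the following properties.

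1. For $z\in A$, the function $\phi_z$ vanishes on $M$ and is $C^1$ near $M$, with all partial derivatives negative.
2. For $z\notin A$, the function $\phi_z$ is positive on $M$.

Its **order** is $|A|$ and its **dimension** is $\dim M$. It is **curved** if each $\phi_z$, $z\in A$, is $C^2$ near $M$ with Hessian positive definite on the tangent spaces of $M$.

Fix an instance $\mathcal I$ and an integer vector $z^\circ\notin Z$. For $q\in(0,1)^p$, let $\mathcal I_q$ be the instance obtained by adding the slice $Y(z^\circ)=\{q\}$. This preserves convexity and semialgebraicity.

For a call with optimal value $v$ on $\mathcal I$, define its **cleared set** as $B=\{s<v\}$. It is disjoint from $Y(z)$ for every $z\in Z\setminus T$.

**Lemma 3.2.** Let $\nu$ be a probability distribution on points $q$ for which every correct answer to $\mathcal I_q$ contains $z^\circ$. Suppose that every permitted call has $\nu(B)\le\delta$. If a valid algorithm makes a finite expected number $E$ of calls on $\mathcal I$, then $\delta E\ge1/3$.

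*Proof.* Fix a solver for $\mathcal I$. Whenever $q\notin B$, its reply is also correct for $\mathcal I_q$, and we let the solver for $\mathcal I_q$ give that reply.

Draw $q$ from $\nu$ and run the algorithm on both instances with the same random bits. The runs can differ only if $q$ lies in the cleared set of a call made on $\mathcal I$. This has probability at most $\delta E$.

With probability at least $2/3$, the run on $\mathcal I$ returns a correct answer, which omits $z^\circ$. The error probability on $\mathcal I_q$, averaged over $q$, is therefore at least $2/3-\delta E$. Validity gives the claim. □

**Theorem 3.3.** Suppose that $\mathcal I$ has a junction of order greater than $k$ and dimension $d$. As $\tau\to0$, the expected number of calls made on $\mathcal I$ by any valid $k$-tabu algorithm for $\tau$-identification is

i. $\Omega(\tau^{-d})$ for box calls;

ii. $\Omega(\tau^{-d/2})$ for convex calls, if the junction is curved;

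iii. $\Omega(\log(1/\tau))$ for box calls, even if $d=0$.

For exact identification the expected number is infinite, whatever scalarizations are used.

*Proof.* Fix $\bar y\in M$. Choose an open cube $W\subseteq(0,1)^p$ centered at $\bar y$ and a number $\gamma>0$ such that, on $W$,
$$\partial_i\phi_z\le-\gamma\quad(z\in A,\ 1\le i\le p),\qquad \phi_z\ge\gamma\quad(z\notin A).$$
For $z\in A$ the partial derivatives sum to $-1$, so each is also at least $-(1-\gamma)$.

We first show that, for $z\in A$, every zero $y\in W$ of $\phi_z$ belongs to $Y(z)$. By Lemma 2.2 there is $y'\in Y(z)$ with $y'\leqq y$, and $\phi_z\le0$ on the segment joining them. If $y'\ne y$, the derivative of $\phi_z$ at $y$ in direction $y'-y$ is positive, a contradiction.

Now consider a convex call with cleared set $B$. Since $|A|>k$, we can choose $z\in A\setminus T$. The function $\phi_z$ has no zero in the convex set $B\cap W$. Hence

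$$\phi_z>0\text{ somewhere on }B\cap W\quad\Longrightarrow\quad\phi_z>0\text{ throughout }B\cap W.\tag{1}$$

In each part we apply Lemma 3.2 to points $q\in W$ satisfying $\phi_{z'}(q)>\tau$ for all $z'\in Z$. Every $\tau$-identification of such an $\mathcal I_q$ contains $z^\circ$.

i. We may assume $d\ge1$. Take a small piece of $M$ that is a graph over a ball in its tangent space at $\bar y$. Draw $y$ from this piece using the uniform distribution on the ball, and let $\nu$ be the distribution of $q=y-2\tau\mathbf1$. For small $\tau$ we have $q\in W$ and $\phi_{z'}(q)\ge2\tau$ for all $z'$, with equality for $z'\in A$. A set of diameter $D$ has $\nu$-measure $O(D^d)$.

Suppose that a cleared box $B$ contains two such points $q,q'$. Then $B\cap W$ contains their componentwise maximum $q\vee q'$. By (1),
$$0<\phi_z(q\vee q')\le2\tau-\gamma\sum_i\max\{q_i'-q_i,0\}.$$
Adding the same inequality with $q$ and $q'$ exchanged gives $\|q-q'\|_1<4\tau/\gamma$. Thus $\delta=O(\tau^d)$.

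ii. Use the same distribution. If the piece of $M$ is small enough, its chords are nearly tangent to $M$ at $\bar y$, and the Hessians along them are close to those at $\bar y$. Taylor's formula then gives $\gamma'>0$ such that
$$\phi_z\Big(\frac{y+y'}2\Big)\le-\gamma'\|y-y'\|^2$$
for all $z\in A$ and all $y,y'$ in the piece. If a convex cleared set contains $q$ and $q'$, it contains their midpoint. By (1), $0<2\tau-\gamma'\|q-q'\|^2$. Thus $\delta=O(\tau^{d/2})$.

iii. Let $t_1>0$ be less than half the radius of $W$ in the maximum norm. For $2\tau/\gamma^2\le t\le t_1$, put
$$q(t)=\bar y+(\gamma t,-t,\dots,-t).$$
For $z'\in A$,
$$\phi_{z'}(q(t))=t+\phi_{z'}\big(\bar y+(1+\gamma)te_1\big)\ge t-(1-\gamma)(1+\gamma)t=\gamma^2t>\tau.$$
For the other slices the value is at least $\gamma$, which exceeds $\tau$ when $\tau$ is small.

If a cleared box contains $q(t)$ and $q(t')$ with $t<t'$, then (1) gives
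$$0<\phi_z\big(q(t)\vee q(t')\big)=t+\phi_z\big(\bar y+(t+\gamma t')e_1\big)\le t-\gamma^2t'.$$
Hence $t'/t<\gamma^{-2}$. Drawing $\log t$ uniformly from its range gives $\delta=O(1/\log(1/\tau))$.

Finally, for exact identification take $q=\bar y$. The added slice is weak Pareto, so the answer must contain $z^\circ$. No cleared set contains $\bar y$, because $\bar y$ belongs to a slice outside $T$. Lemma 3.2 applies with $\delta=0$. □

**Remark 3.4.** The proof also covers two larger models. If each strict sublevel set is a union of $h$ boxes or convex sets, the bounds are divided by at most $h$. Alternatively, suppose that the algorithm knows a range for $z$ containing $N\ge1$ infeasible assignments, and may spend a call to inspect any assignment directly. Choosing $z^\circ$ uniformly among those assignments replaces $\delta$ by $\max\{\delta,1/N\}$.

**Remark 3.5.** In the experiments of [5], the tabu list grows when many assignments have the same slice. Theorem 3.3 explains this growth. If these assignments form a junction of dimension $p-1$, any list too short to hold them all requires $\Omega(\tau^{-(p-1)})$ box calls.

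We next show that general position is typical. Ordinary parametric transversality does not apply directly, because linear costs cannot move the slices independently when their assignments are affinely dependent.

**Theorem 3.6.** For a semialgebraic instance and almost every $C\in\mathbb R^{p\times n_I}$, the instance with objectives $f(x,z)+Cz$ is in general position.

*Proof.* The perturbed functions are $y\mapsto\phi_z(y-Cz)$. Partition each zero set $\{\phi_z=0\}$ as in Theorem 2.7. The matrices for which general position fails form a semialgebraic set. Suppose that it has positive measure.

There are finitely many choices of assignments and manifolds. By semialgebraic choice and generic smoothness, we obtain a nonempty open set $O$ of matrices, a set $A\subseteq Z$, manifolds $M_z$ from the partitions, and a $C^1$ map $y:O\to\mathbb R^p$ with
$$y(C)-Cz\in M_z\qquad(z\in A,\ C\in O).$$
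Moreover, for every $C\in O$, some vectors $w_z\in\partial\phi_z(y(C)-Cz)$, $z\in A$, are linearly dependent.

Fix $C\in O$ and such vectors. Choose $b\in\mathbb R^{n_I}$ so that the numbers $b^\top z$, $z\in A$, are distinct. Let $J\in\mathbb R^{p\times p}$ be the derivative at $h=0$ of $h\mapsto y(C+hb^\top)$. For small $h$,
$$y(C+hb^\top)-Cz-(b^\top z)h\in M_z.$$
Since $w_z$ is normal to $M_z$, differentiation gives
$$w_z^\top J=(b^\top z)\,w_z^\top.$$
Each $w_z$ is nonzero because $w_z^\top\mathbf1=-1$. These vectors are therefore left eigenvectors of $J$ with distinct eigenvalues. They are linearly independent, a contradiction. □

The upper bounds use general position through the next lemma. For nonempty $A\subseteq Z$, write
$$F_A=(\phi_z)_{z\in A},\qquad M_A(\eta)=\{y\in[-2,4]^p\mid F_A(y)=\eta\}.$$

**Lemma 3.7.** For a semialgebraic instance in general position, there are $t_0,\kappa>0$ such that the following hold for every $A$ and every $\|\eta\|\le t_0$.

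i. The set $M_A(\eta)$ has dimension at most $p-|A|$, and it is empty if $|A|>p$.

ii. If $y\in[-1,3]^p$ and $\|F_A(y)\|\le t_0$, then some $y'\in M_A(\eta)$ satisfies $\|y'-y\|\le\kappa\|F_A(y)-\eta\|$.

*Proof.* The triples $(y,\lambda,(w_z)_{z\in A})$ with $y\in[-2,4]^p$, $\|\lambda\|=1$ and $w_z\in\partial\phi_z(y)$ form a compact set. By general position, $F_A(y)$ and $\sum_z\lambda_zw_z$ never vanish together on it. Hence there is $\theta>0$, common to all $A$, such that on this set

$$\|F_A(y)\|\le\theta\quad\Longrightarrow\quad\Big\|\sum_z\lambda_zw_z\Big\|>\theta.\tag{2}$$

Put $t_0=\theta/3$ and $\kappa=1/\theta$.

i. Consider any $C^1$ manifold in $M_A(\eta)$, possibly a single point, and a point $y$ on it. Each $\phi_z$, $z\in A$, is constant on the manifold. The chain rule [4, Theorem 2.3.10] therefore gives a vector $w_z\in\partial\phi_z(y)$ normal to it. These vectors are independent by (2), so the manifold has codimension at least $|A|$.

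ii. Let $y'$ minimize $\|F_A(\cdot)-\eta\|+\theta\|\cdot-y\|$ over $\mathbb R^p$. Comparison with $y$ gives
$$\|F_A(y')-\eta\|+\theta\|y'-y\|\le\|F_A(y)-\eta\|\le2t_0.$$
Thus $y'\in[-2,4]^p$, $\|F_A(y')\|\le\theta$, and the distance bound holds. If $F_A(y')\ne\eta$, let $\lambda$ be the unit vector in direction $F_A(y')-\eta$. The sum and chain rules at the minimizer give $w_z\in\partial\phi_z(y')$ with $\|\sum_z\lambda_zw_z\|\le\theta$. This contradicts (2). □

## 4 Matching Algorithms

For $y\in\mathbb R^p$, put $u(y)=(y_1-y_p,\dots,y_{p-1}-y_p)$. Then
$$\phi_z(y)=\phi_z(u(y),0)-y_p,$$
so the ranking of the slices at $y$ depends only on $u(y)$. All outcomes have $u(y)\in(-1,1)^{p-1}$.

Algorithm 1 subdivides this cube, as is usual in Lipschitz optimization. At each center it uses the tabu list to rank the best $k+1$ slices. It stops refining when the ranking excludes any new weak Pareto slice.

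**Algorithm 1** Ranked subdivision.

1. **input:** a list length $k$ and a tolerance $\tau\ge0$.
2. Set $S=\emptyset$ and put $[-1,1]^{p-1}$ in a first-in, first-out queue.
3. If the queue is empty, **return** $S$. Otherwise remove its first cube $Q$, with center $u$ and side length $2\rho$. Set $r=(u,0)$.
4. For $j=0,\dots,k$, solve TABU$(\sigma(\cdot,r),\{z_0,\dots,z_{j-1}\})$, obtaining assignment $z_j$ and value $v_j$. If a call is infeasible, set its value and the remaining values to $\infty$.
5. Add $z_0$ to $S$.
6. Call $Q$ *settled* if $v_k>v_0+2\rho$ and every $z_j$ with $v_j\le v_0+2\rho$ belongs to $S$.
7. If $Q$ is not settled and $2\rho>\tau$, add its $2^{p-1}$ subcubes of side length $\rho$ to the queue.
8. Go to Step 3.

**Theorem 4.1.** Whenever Algorithm 1 stops, it returns a $\tau$-identification if $\tau>0$ and the exact identification if $\tau=0$. On a semialgebraic instance in general position, its number of box calls is

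i. $O(\tau^{-(p-1-k)})$ if $k<p-1$;

ii. $O(\log(1/\tau))$ if $k=p-1$;

iii. bounded independently of $\tau\ge0$ if $k\ge p$.

*Proof.* Every member of $S$ has a weak Pareto slice by Lemma 2.2. Suppose that $z$ is best at $(u',0)$ with $u'\in Q$. The Lipschitz property gives
$$\phi_z(r)\le v_0+2\rho,\qquad\phi_{z_0}(u',0)\le\phi_z(u',0)+2\rho.$$
If $Q$ is settled, the first inequality shows that $z\in S$. If $2\rho\le\tau$, the second shows that $z_0$ is within $\tau$ of being best.

At termination, the cubes that were not split cover $[-1,1]^{p-1}$. Since $\min_z\phi_z(y)\le0$ for every outcome $y$, the set $S$ is a $\tau$-identification. For $\tau=0$ all these cubes are settled. Every weak Pareto slice is best at one of its own points, so $S$ is exact.

We now count calls. We claim that there is $\rho_0>0$, independent of $\tau$, such that a cube with $\rho<\rho_0$ is split only if

$$v_k\le v_0+2\rho.\tag{3}$$

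Let $y\in Y(z)\cap\mathcal P_w$ and $A=\{z'\mid\phi_{z'}(y)=0\}$. Apply Lemma 3.7 ii with $\eta_z$ slightly negative and all other entries zero. This gives a point near $y$ where $z$ is uniquely best. Hence $z$ is uniquely best at the center of some dyadic cube $Q_z$. Before the algorithm processes smaller cubes, it has either processed $Q_z$ or settled an ancestor. In both cases $z\in S$.

If $Y(z)$ is not weak Pareto, then $\phi_z-\min_{z'}\phi_{z'}$ has a positive minimum on $[-1,1]^{p-1}\times\{0\}$. Thus, for small $\rho$, every assignment within $2\rho$ of the best value already belongs to $S$. This proves the claim.

Suppose that (3) holds, and put $A=\{z_0,\dots,z_k\}$ and $y=r+v_0\mathbf1$. Since $0\le v_0\le2$, we have $y\in[-1,3]^p$. Also $F_A(y)\in[0,2\rho]^A$. For small $\rho$, Lemma 3.7 places $y$ within $O(\rho)$ of $M_A(0)$.

If $k\ge p$, that set is empty, which proves iii. Otherwise it has dimension at most $d=p-1-k$. By Theorem 2.8, all such points $y$ lie in $O(\rho^{-d})$ balls of radius $O(\rho)$. Their images $u(y)$ are the cube centers, which are $2\rho$-separated. Therefore $O(\rho^{-d})$ cubes of this size are split. Summing over dyadic $\rho>\tau/2$ proves i and ii. □

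Convex calls can follow the fronts with tangent hyperplanes, which halves the exponent. The next proof adapts Dudley's idea of sampling points and normals together [8] to the sets where $k+1$ slices meet.

**Theorem 4.2.** For $k\le p-1$ and $\tau>0$, there is a deterministic $k$-tabu algorithm with convex calls that returns a $\tau$-identification on every instance. On a convex semialgebraic instance in general position, it makes $O(\tau^{-(p-1-k)/2})$ calls.

*Proof.* One initial call discloses a slice. Given the set $Z'$ of known assignments, let
$$R=\{y\in[0,1]^p\mid\phi_z(y)\ge\tau\text{ for all }z\in Z'\}.$$
A *test* is a pair $(P,T)$, where $T\subseteq Z'$, $|T|\le k$, and $P$ is a polyhedron disjoint from $Y(z)$ for all $z\in Z'\setminus T$. Finitely many tests cover $R$, since sufficiently small cubes suffice. A round has two steps.

1. Choose a smallest family of tests covering $R$. For each test, ask whether some $(x,z)\in X$ has $f(x,z)\in P$ and $z\notin T$. This is a convex call.
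2. For each weak Pareto slice of the subinstance $Z'$, choose a point $y$ in it that is weak Pareto for the subinstance. Solve TABU$(\sigma(\cdot,y),\emptyset)$.

A feasible call in the first step, or a negative value in the second, discloses an assignment outside $Z'$. In that case we add it and begin a new round. Otherwise we return the assignments considered in the second step.

The second step certifies that their slices are weak Pareto for the whole instance. The first shows that no outcome lies in $R$. At any outcome, a best assignment in $Z'$ therefore has value below $\tau$, and it is returned by Lemma 2.2 iii. So the answer is correct.

There are at most $|Z|$ rounds. It remains to cover $R$ by $O(\tau^{-d/2})$ tests, where $d=p-1-k$. If $|Z'|\le k$, one test suffices. Otherwise let $t(y)\ge\tau$ be the $(k+1)$st smallest of the values $\phi_z(y)$, $z\in Z'$, for $y\in R$.

Consider a tuple $(\ell_z)_{z\in Z'}$ of affine functions with $\ell_z\le\phi_z$ everywhere. Each $T\subseteq Z'$ with $|T|=k$ gives a test with
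$$P=\{y\mid\ell_z(y)\ge\tau/2\text{ for all }z\in Z'\setminus T\}.$$
One of these tests covers $y$ provided that

$$\phi_z(y)-\ell_z(y)\le t(y)/2\qquad(z\in Z').\tag{4}$$

Indeed, take $T$ to consist of the $k$ assignments with the smallest values at $y$. There are at most $2^{|Z|}$ choices of $T$, so it suffices to find $O(\tau^{-d/2})$ tuples such that every $y\in R$ satisfies (4) for one of them.

Let $w_z(a)$ be the subgradient of least norm of $\phi_z$ at $a$. It is a semialgebraic function of $a$. An *anchor* $a$ defines the tuple $\ell_z(y)=\phi_z(a)+w_z(a)^\top(y-a)$. Convexity and the Lipschitz property give, for any $y'$,

$$\phi_z(y)-\ell_z(y)\le2\|y-y'\|+\|w_z(y')-w_z(a)\|\,\|y'-a\|.\tag{5}$$

Fix $0<t_*\le\min\{1,t_0/\sqrt p\}$. By (5) with $y'=a$, a finite $t_*/4$-net of $[0,1]^p$ supplies anchors for all points with $t(y)>t_*$. For any remaining $y$, let $A$ consist of the $k+1$ assignments with the smallest values. We treat each of the finitely many sets $A$ separately.

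*Case $d\ge1$.* For $t=t_*,t_*/2,\dots$, consider the points with $t/2<t(y)\le t$. They satisfy $F_A(y)\in[0,t]^A$. Choose a $t/(16\kappa)$-net of this cube, with size independent of $t$. By Lemma 3.7, each such $y$ is within $t/16$ of some $y'\in M_A(\eta)$ with $\eta$ in the net.

The sets
$$\{(a,(w_z(a))_{z\in Z'})\mid a\in M_A(\eta)\}$$
have dimension at most $d$ and belong to one bounded semialgebraic family. By Theorem 2.8, each has a $\sqrt{t/8}$-net of size $O(t^{-d/2})$. Use these nets as anchors. For a suitable anchor, the right side of (5) is at most $t/8+t/8<t(y)/2$. Summing over the values $t\ge\tau$ gives $O(\tau^{-d/2})$ anchors.

*Case $d=0$.* The set $M_A(0)$ is finite, and $\|y-a\|\le\kappa\sqrt p\,t(y)$ for some $a\in M_A(0)$. At each such $a$, convexity gives
$$\phi_z(y)=\phi_z(a)+\max_{w\in\partial\phi_z(a)}w^\top(y-a)+o(\|y-a\|).$$
Replace each $\partial\phi_z(a)$ by a finite $1/(4\kappa\sqrt p)$-net of it. Choose $t_*$ small enough that the remainder is at most $\|y-a\|/(4\kappa\sqrt p)$ for the points under consideration. For each $z$, one of the resulting affine functions then has error at most $t(y)/2$. All combinations of these functions give a number of tuples independent of $\tau$. □

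### 4.1 Example

One instance attains all the bounds in Table 1. Before scaling into the unit cube, it is

$$\min\ x+Cz\quad\text{s.t.}\quad x\in\mathbb R^p,\quad\|x\|^2\le p+3,\quad z\in\{0,1\}^p,\quad\sum_iz_i=1.\tag{EX}$$

Its slices are $p$ balls with centers $Ce_i$. When $C$ is the identity, their boundaries pass through $-\mathbf1$. The inner normals there are $\mathbf1+e_i$, which are positive and linearly independent.

For $C$ near the identity and $y$ near $-\mathbf1$, the value $\phi_{e_i}(y)$ is the smaller root $t$ of
$$\|y+t\mathbf1-Ce_i\|^2=p+3.$$
Put $n=Ce_i-y-t\mathbf1$. Implicit differentiation shows that the gradient is $-n/(n^\top\mathbf1)$. The second derivative along any unit vector orthogonal to $n$ is $1/(n^\top\mathbf1)>0$.

By the implicit function theorem, the $p$ functions still have a common zero, and they form a coordinate system near it. For $k\le p-1$, set $k+1$ of these coordinates to zero and let the others be small and positive. This gives a curved junction of order $k+1$ and dimension $p-1-k$.

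Thus Theorem 3.3 applies for every $C$ near the identity. By Theorem 3.6, Theorems 4.1 and 4.2 apply for almost every such $C$. The upper and lower bounds agree, which proves Table 1.

For comparison with Pareto Leap, take two segments on the lines $y_2=-\alpha y_1$ and $y_2=-\beta y_1$, where $0<\alpha<\beta$, crossing at the origin. One leap and one test with $\sigma$ replace the point $(-t,\alpha t)$, $t>0$, by the point with parameter
$$t'=\frac{\alpha(1+\beta)}{\beta(1+\alpha)}\,t.$$
The approach to the crossing therefore takes $\Theta(\log(1/\tau))$ leaps. This is the order forced by Theorem 3.3 iii.

## 5 Results for a Shared Charge

Theorem 3.6 perturbs each objective separately. We now let $Z\subseteq\{0,1\}^{n_I}$ and add the same charge to all objectives, replacing $f$ by $f+(c^\top z)\mathbf1$. The entries of $c$ are independent, with densities at most $\Lambda\ge1$. In this setting, lowering the exponent by one requires roughly doubling the tabu list.

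The probability estimate below follows the generalized isolation argument of Röglin and Teng [13].

**Theorem 5.1.** Let $0\le k\le2^{p-1}$, $j=\lceil\log_2(k+1)\rceil$ and $0<\tau\le1/2$.

i. For arbitrary compact slices, there is a $k$-tabu algorithm with box calls that never errs and whose expected number of calls is
$$\begin{cases}O\big((n_I\Lambda)^j\,\tau^{-(p-1-j)}\big)&\text{for $\tau$-identification, if }j<p-1,\\ O\big((n_I\Lambda)^{p-1}\log(1/\tau)\big)&\text{for $\tau$-identification, if }j=p-1,\\ O\big((n_I\Lambda)^{p-1}\big)&\text{for exact identification, if }k=2^{p-1}.\end{cases}$$
The constants depend only on $p$.

ii. There is an instance with polyhedral slices for which the following holds for every sufficiently small $c$ and every $k<2^{p-1}$. No valid $k$-tabu algorithm with box calls improves this order in $\tau$, and no valid $k$-tabu algorithm finds the exact identification with finitely many expected calls.

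*Proof.* i. The charge does not change $u(y)$, so the correctness proof for Algorithm 1 still applies. Modify Step 6 to settle $Q$ whenever $v_k>v_0+2\rho$. All assignments that are best somewhere on $Q\times\{0\}$ are then among $z_0,\dots,z_{k-1}$. Determine them from the disclosed slices and add them to $S$. A cube is now split only if (3) holds.

Fix a cube and suppose that (3) holds. An affine space of dimension $i$ contains at most $2^i$ binary vectors, so $j+1$ of $z_0,\dots,z_k$ are affinely independent. Their restrictions $\beta_0,\dots,\beta_j$ to some set $I$ of $j$ coordinates remain affinely independent. There are at most $n_I^j2^{j(j+1)}$ choices of $I$ and these patterns.

Fix one choice and condition on the entries of $c$ outside $I$. The best value at $r$ among assignments with pattern $\beta_i$ has the form $g_i+c_I^\top\beta_i$, with $g_i$ now fixed. In the event considered, all these values lie in $[v_0,v_0+2\rho]$. Hence
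$$|g_i-g_0+c_I^\top(\beta_i-\beta_0)|\le2\rho\qquad(1\le i\le j).$$
The vectors $\beta_i-\beta_0$ form a nonsingular integer matrix, so these inequalities confine $c_I$ to a set of volume at most $(4\rho)^j$. By a union bound, (3) has probability $O((n_I\Lambda\rho)^j)$.

There are $\rho^{-(p-1)}$ cubes of side length $2\rho$. The expected number of splits is therefore
$$O\Big(\sum_{\rho\in\{1,1/2,\dots\},\ 2\rho>\tau}\rho^{-(p-1)}\min\{1,(n_I\Lambda\rho)^j\}\Big).$$
This gives the first two bounds. For $k=2^{p-1}$ we have $j=p$, and we run the algorithm with $\tau=0$. Splitting the sum at $\rho=1/(n_I\Lambda)$ gives the third bound.

ii. Let $Z=\{0,1\}^{p-1}\times\{0\}$, and before adding the charge define
$$\omega_z=\frac1p\mathbf1+\frac1{p^2}\sum_{i<p}z_i(e_i-e_p),\qquad Y(z)=\Big\{y\in\big[\tfrac14,\tfrac34\big]^p\ \Big|\ \omega_z^\top y=\tfrac12\Big\}.$$
The entries of $\omega_z$ are positive and sum to one. For small $c$ and $y$ near $\frac12\mathbf1$, the charged instance therefore has
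$$\phi_z(y)=\frac12-\frac{\mathbf1^\top y}p+\sum_{i<p}z_i\Big(c_i-\frac{y_i-y_p}{p^2}\Big).$$
Since $k<2^{p-1}$, we have $j\le p-1$. Impose $\mathbf1^\top y=p/2$. Set the expressions in parentheses to zero for $i\le j$, and let the others be small and positive.

On this set, $\phi_z$ vanishes for the $2^j$ assignments supported on the first $j$ coordinates and is positive for all others. It is thus a junction of order $2^j>k$ and dimension $p-1-j$. Theorem 3.3 completes the proof. □

## 6 Conclusion

We have determined how the length of the tabu list controls the number of black-box calls needed to identify Pareto slices. For semialgebraic instances in general position, each of the first $p-1$ tabu constraints lowers the optimal exponent by one for box calls. For convex calls on convex instances, each lowers it by one half. The $p$th constraint permits finite exact identification. An extension of Pareto Leap that uses such calls must therefore let its list grow with the number of objectives, or accept a polynomial dependence on $1/\tau$.

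These results count mixed-integer calls only. They do not bound the work between calls in Theorems 4.2 and 5.1, and they do not cover methods that branch on individual integer variables or use the algebraic description of undiscovered slices. It remains open whether $p$ tabu constraints give an expected number of calls polynomial in $n_I$ when each objective has its own random linear costs.
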